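# A Closest-Pair Proof that Voronoi Editing Preserves the Nearest Neighbor Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Voronoi editing discards every training point whose Voronoi neighbors all belong to its own class. Bhattacharya, Poulsen and Toussaint showed that this leaves the nearest neighbor decision boundary unchanged. Earlier arguments shrink spheres or follow a path through the Voronoi diagram. In this paper the theorem is derived from one minimization over pairs of points and the sign of one three-term expression. The proof applies to any finite set of distinct labelled points in Euclidean space in which at least two classes occur. It requires no general position assumption, and it covers queries at which several classes are tied.

## 1. Introduction

In non-parametric classification an object is assigned to a class by comparing its feature vector with stored examples. Let the examples form a finite set $P$ of distinct points of $\mathbf{R}^d$, $d\ge 1$, called *data points*, and let $\theta(p)$ be the class of $p\in P$. We assume throughout that at least two classes occur, since otherwise Voronoi editing discards everything.

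For a non-empty $S\subseteq P$ and a query $y\in\mathbf{R}^d$, let $N_S(y)$ be the set of points of $S$ at minimum Euclidean distance from $y$. The nearest neighbor rule (*NN*-rule) based on $S$ returns

$$L_S(y)=\{\theta(p): p\in N_S(y)\}.$$

The queries that receive more than one class form the *NN-boundary* of $S$. We call $S$ *decision-boundary consistent* if $L_S(y)=L_P(y)$ for every $y$. Such a set preserves both the boundary and all decisions on and off it.

The cost of storing $P$ has motivated many schemes for selecting a subset, beginning with that of Hart [Ha68], which preserves the decisions at the data points. Bhattacharya, Poulsen and Toussaint [BPT] proved that the Voronoi edited set preserves them everywhere. They shrink a sphere until it is empty, pass to a data point that it touches, and repeat. The shortest argument known to us is that of Eppstein [Ep22, Theorem 1], who examines the Voronoi walls between a query and its nearest retained point. Also closely related is a lemma of Flores-Velazco and Mount [FM19, Lemma 5], who use one moving sphere to show that the closest point of a class different from that of a given data point is retained. These arguments leave work to be done when the sphere meets several points at once, when the path passes through a face of low dimension, or when the query is tied.

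In this paper we write down the required empty sphere by a formula that is equally valid for degenerate data. Section 2 contains the entire proof and a comparison with the earlier ones. Section 3 explains where the formula comes from and credits its ingredients.

## 2. The Closest-Pair Approach

### 2.1 Voronoi Neighbors and the Edited Set

Two data points $a,b$ are *Voronoi neighbors* if $N_P(z)=\{a,b\}$ for some $z\in\mathbf{R}^d$. The *Voronoi edited set* $E$ consists of the data points that have a Voronoi neighbor of a different class.

This is the usual requirement that the regions of $a$ and $b$ share a *wall*, i.e., a face of dimension $d-1$. Indeed, the equality $N_P(z)=\{a,b\}$ persists as $z$ moves slightly within the bisector of $a$ and $b$. Conversely, a wall cannot be covered by the finitely many other bisectors involving $a$. The proof in [BPT] also counts regions that merely touch as neighbors. That convention can only enlarge $E$, so we cover both by proving the theorem for every set between $E$ and $P$.

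### 2.2 Consistency of the Edited Set

**Lemma:** If an open ball $B$ contains a data point of class $c$ and a data point of another class, then it contains a point of $E$ of class $c$.

**Proof:** Let $B$ have center $y$ and radius $r$, so that $w(x)=r^2-|x-y|^2$ is positive exactly on $B$. Among the pairs $(a,b)$ of data points in $B$ with $\theta(a)=c\ne\theta(b)$, choose one that minimizes

$$t=\frac{|a-b|^2}{w(a)\,w(b)},$$

and put

$$g(x)=\frac{|x-a|^2}{w(a)}+\frac{|x-b|^2}{w(b)}-t\,w(x).$$

Then $g(a)=g(b)=0$. At any other data point $x$ both fractions are positive. If $x\notin B$, then $t\,w(x)\le 0$. If $x\in B$, then $(a,x)$ or $(x,b)$ is a competing pair, so one fraction alone is at least $t\,w(x)$. In either case $g(x)>0$.

Completing the square gives $g(x)=k|x-z|^2+\text{constant}$ for some point $z$, where $k=1/w(a)+1/w(b)+t>0$. Hence $N_P(z)=\{a,b\}$, and $a\in E$. Q.E.D.

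**Theorem 1:** Let $P\subset\mathbf{R}^d$ be finite and contain at least two classes. Then every set $S$ with $E\subseteq S\subseteq P$ is decision-boundary consistent.

**Proof:** The lemma, applied to a ball containing $P$, shows that $S$ is non-empty. We claim that for every query $y$,

$$q\in P \ \text{ and }\ |y-q|\le \operatorname{dist}(y,S)\quad\Longrightarrow\quad \theta(q)\in L_S(y). \tag{1}$$

Take an open ball centered at $y$ that meets $S$ exactly in $N_S(y)$. It contains $q$. If all its data points have class $\theta(q)$, then (1) is clear, and otherwise (1) follows from the lemma. In particular $L_P(y)\subseteq L_S(y)$, which already settles every query without a tie.

For the reverse inclusion let $p\in N_S(y)$ and $q\in N_P(y)$. If they are equally far from $y$, then $\theta(p)\in L_P(y)$. Otherwise move $y$ a little toward $p$, to a point $y'$ that is still nearer to $q$ than to $p$. The closed ball about $y'$ through $p$ lies, apart from $p$, strictly inside the ball about $y$ through $p$. Thus $N_S(y')=\{p\}$, and (1) at $y'$ gives $\theta(p)=\theta(q)\in L_P(y)$. Q.E.D.

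Taking the query to be a data point gives the following.

**Corollary:** The *NN*-rule based on $E$ classifies every point of $P$ correctly.

For completeness we include the companion result on minimality. Its hypothesis is one of the general position conditions of [BPT], and the argument is essentially that of [BPT] and of Rohrer and Weber [RW23].

**Theorem 2:** If, in addition, distinct pairs of data points have distinct bisectors, then $E$ is the unique smallest decision-boundary consistent subset of $P$.

**Proof:** Let $S$ be consistent, and suppose that $N_P(z)=\{a,b\}$ with $\theta(a)\ne\theta(b)$. By moving $z$ slightly within the bisector of $a$ and $b$, we may assume that it lies on no other bisector. Since $L_S(z)=L_P(z)$ contains two classes, two points of $S$ are equidistant from $z$. They can only be $a$ and $b$. Therefore $E\subseteq S$, and $E$ itself is consistent by Theorem 1. Q.E.D.

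### 2.3 Comparison with the Earlier Arguments

The proof in [BPT] carries a class label along a sequence of empty spheres and needs a termination argument. One can avoid the sequence by applying the single step of [FM19] to the nearest point of a wrong class. In both versions, however, the sphere may come to rest on many data points, and two of these need not share a wall. For example, let three corners of a square be red and the fourth blue. The circumcircle is empty, yet the red corner opposite the blue one is not in $E$. A further argument must therefore select a suitable pair on the sphere and separate it from the rest.

Eppstein's argument is brief when the segment from the query to its nearest retained point crosses only walls. To complete it, one lists the regions along the segment and checks that a change of class would produce a nearer retained point. One must also perturb the segment off the faces of lower dimension and then recover the excluded and tied queries.

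The proof in Section 2.2 has no sequence of spheres or regions and uses nothing about the faces of the Voronoi diagram. It also has no separate step for degenerate data. Minimality lets one fraction in $g$ absorb the subtracted term, and the other fraction makes the inequality strict. Thus *every* minimizing pair shares a wall, however many points are cospherical and however many pairs attain the minimum.

## 3. Relation to the Gabriel Graph

Nothing in this section is needed for the proofs. Write $D(a,b)=|a-b|^2$. It is classical that a closest pair $(a,b)$ across a partition of the data satisfies

$$D(x,a)+D(x,b)>D(a,b) \tag{2}$$

for every other data point $x$, so that its diametral sphere is empty. This is why a minimum spanning tree lies in the Gabriel graph, and hence in the Delaunay triangulation [SH75], [MS80]; see also [Ep22, Lemma 1].

This fact does not directly give our lemma, because the diametral sphere of two points of $B$ may protrude from $B$ and enclose other data points. The remedy is to use $D(a,b)=|a-b|^2/(w(a)w(b))$ instead. For $x\in B$, inequality (2) then reads $g(x)>0$.

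The new $D$ is an increasing function of hyperbolic distance when $B$ is regarded as a Poincaré ball. The lemma is therefore the classical closest-pair argument carried out in that metric. The fact that hyperbolic spheres in this model are Euclidean spheres is standard, and Bogdanov, Devillers and Teillaud [BDT14] use it to relate the two kinds of Delaunay complex. A similar closest-pair argument in the Hilbert metric appears in [Ge23].

The statement of the lemma is also a form of a known property: the data points in a ball induce a connected subgraph of the Delaunay graph. Biniaz [Bi20, Theorem 4] proves a version for planar sets in general position by induction on shrinking disks. What we have not found in earlier work is the direct proof by the function $g$ and its application to editing.

## 4. Concluding Remarks

Voronoi editing never removes the last representative of a class from a ball in which two classes occur. We have verified this with one weighted closest pair and deduced that every decision of the *NN*-rule is preserved, including ties. The proof uses the Euclidean metric when it completes the square, and we make no claim for other metrics.
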